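# Structural Undecidability of Liability Hedging in Discrete-time Stochastic Linear-quadratic Control, with Financial Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a discrete-time linear asset system with constant coefficients and one multiplicative noise. It asks whether, starting from zero assets, a scalar account can be made equal to a sure liability at some maturity. From any two-counter machine we compute a zero pattern such that *every* real system with that pattern can be hedged if the machine halts, and *none* can if it does not. Hence structural and strong structural output controllability to deterministic targets are both undecidable under multiplicative noise. The proof makes the Riccati recursion perform projective constructions exactly, whatever its nonzero coefficients are. On a computable open box of mean-square stable systems with this pattern, either hedging is eventually perfect or all strategies at all maturities have a Sharpe ratio below a prescribed bound. So the long-horizon optimal cost with vanishing control penalty has no nontrivial computable approximation. The hedging question becomes decidable if the coefficients vary generically in time, or if the whole terminal state is prescribed.

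## 1 Introduction

This paper treats the long-horizon behaviour of a mean-field linear-quadratic problem in asset-liability management. The assets follow a controlled linear equation with multiplicative noise, the liability cannot be controlled, and the cost involves the mean and variance of the terminal surplus. Yong [1] and Elliott et al. [2] solve finite-horizon mean-field linear-quadratic problems by Riccati equations. Ait Rami et al. [3] allow singular and indefinite weights in the problem without mean-field terms. Ni et al. [4] treat running costs on an infinite horizon, and Sun et al. [5] characterize mean-field stabilizability in continuous time.

In finance, Li and Ng [6] solve the multi-period mean-variance problem, and Leippold et al. [7] add liabilities. Li, Tai and Tian [8] consider vector assets and an uncontrolled liability, and obtain six Riccati equations for a fixed horizon and a positive control weight. They propose relaxing the conditions on the weights and passing to an infinite horizon, with stability as the first issue to settle. For their terminal-surplus problem, a basic question in this direction is how well a liability can be hedged when the maturity is free and trading is not penalized.

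Perfect hedging is a controllability property. For the whole state, rank and Hautus criteria are given by Peng [9], Xu and Zhang [10], Zuo [11], and Lü and Wang [12]. A surplus, however, is a single output. Moreover, one often knows which accounts affect which others better than the size of the effects. For deterministic systems, Lin [13] decides from the zero pattern whether almost all systems with that pattern are controllable, and Mayeda and Yamada [14] do so for all systems with the pattern. Poljak [15] compares constant and time-varying generic coefficients.

Undecidability is known for many nonlinear and hybrid systems [16], for linear systems whose controls lie in a finite union of affine subspaces [17], and for positivity along polynomial orbits [18]. For finite Markov decision processes, reaching a target surely at one common date is PSPACE-complete [19].

Here the system is linear, the controls are unconstrained, and the nonzero coefficients are arbitrary. We prove three results.

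1. For constant coefficients, hedgeability of a sure liability from zero assets is undecidable, even among patterns for which the answer is the same for all nonzero values (Theorem 4.2).
2. With one coefficient sufficiently small, perfect hedging cannot be distinguished from almost no hedging, even for stable systems (Theorem 5.1).
3. For generic time-varying coefficients, a finite recursion on matroids decides the same question (Theorem 4.3).

We use Minsky's counter machines [20], the parallel sum of Anderson and Duffin [21], von Staudt's arithmetic by joins and intersections [22], and the Rado–Perfect induction of matroids [23]. The main new step is Theorem 4.1, in which a system cancels its own unknown coefficients by using each of them repeatedly.

Section 2 formulates the problem, and Section 3 collects preliminaries. Section 4 contains the main results, and Section 5 gives the financial application. Section 6 concludes. Two longer proofs are in the Appendix.

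## 2 Problem Formulation

The assets $x_k\in\mathbb R^n$ and the liability $y_k\in\mathbb R$ satisfy

$$
\begin{cases}
x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)w_k, & x_0=0,\\
y_{k+1}=(f+gv_k)y_k, & y_0\in\mathbb R .
\end{cases}\tag{1}
$$

The coefficients are deterministic, and they are constant except in Theorem 4.3(iii). For a filtration $\{\mathcal F_k\}$, the scalar noises $w_k,v_k$ are $\mathcal F_{k+1}$-measurable and

$$
\mathbb E[w_k|\mathcal F_k]=\mathbb E[v_k|\mathcal F_k]=0,\quad
\mathbb E[w_k^2|\mathcal F_k]=\mathbb E[v_k^2|\mathcal F_k]=1,\quad
\mathbb E[w_kv_k|\mathcal F_k]=\rho .\tag{2}
$$

Nothing else is assumed about the noises. A control is *admissible* if each $u_k\in\mathbb R^m$ is $\mathcal F_k$-measurable and square integrable. Thus $u_k$ is chosen before $w_k$ is seen.

Given a nonzero $h\in\mathbb R^n$, the surplus at maturity $N\ge1$ is $S_N=h^Tx_N-y_N$. For $r\ge0$ and $\theta>0$, let

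$$
J_N^r(u)=r\sum_{k=0}^{N-1}\mathbb E|u_k|^2+\operatorname{Var}(S_N)+\theta(\mathbb ES_N)^2 .\tag{3}
$$

For $r>0$ this is a case of the model in [8], with $R_k=rI$, $Q_N=hh^T$ and $\bar Q_N=(\theta-1)hh^T$. The case $r=0$ is the mean-variance criterion.

**Definition 2.1.** The integer $N$ is a *hedging horizon* if some admissible control gives $h^Tx_N=1$ almost surely. The system is *hedgeable* if it has a hedging horizon.

By linearity, every sure liability can be met exactly at a hedging horizon. In control terms, hedgeability is output controllability from the origin to deterministic targets.

**Definition 2.2.** A *pattern* lists the positions of the nonzero entries of $(A,B,C,D,h)$. A system *has* the pattern if exactly these entries are nonzero. The pattern is *structurally hedgeable* if Lebesgue-almost every system having it is hedgeable. It is *strongly structurally hedgeable* if every such system is.

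**Problem (H).** *Given a rational system, or a pattern, decide whether it is hedgeable in the corresponding sense.*

## 3 Preliminaries

For $P\succeq0$, define $\mathcal R(P)\succeq0$ by

$$
x^T\mathcal R(P)x=\min_u\big\{(Ax+Bu)^TP(Ax+Bu)+(Cx+Du)^TP(Cx+Du)\big\}.\tag{4}
$$

This is the first Riccati equation of [8] with zero running weights. For an affine subspace $\mathcal A$ with direction space $\vec{\mathcal A}$, put

$$
\operatorname{Pre}(\mathcal A)=\{x:\ Ax+Bu\in\mathcal A\text{ and }Cx+Du\in\vec{\mathcal A}\text{ for some }u\},
$$

and let $\operatorname{Pre}(\emptyset)=\emptyset$. The following facts are standard.

**Lemma 3.1.** *(i) $\mathbb E[x_{k+1}^TPx_{k+1}|\mathcal F_k]\ge x_k^T\mathcal R(P)x_k$, with equality for a linear feedback.*

*(ii) Some admissible $u_k$ gives $x_{k+1}\in\mathcal A$ a.s. if and only if $x_k\in\operatorname{Pre}(\mathcal A)$ a.s. Hence $N$ is a hedging horizon if and only if $0\in\operatorname{Pre}^N(\{x:h^Tx=1\})$.*

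*Proof.* By (2), the conditional expectation in (i) is the expression in braces in (4). This nonnegative quadratic form has a minimizer in $u$ that is linear in $x$. For (ii), note that

$$
\mathbb E[\operatorname{dist}(x_{k+1},\mathcal A)^2|\mathcal F_k]
=\operatorname{dist}(Ax_k+Bu_k,\mathcal A)^2+\operatorname{dist}(Cx_k+Du_k,\vec{\mathcal A})^2 .
$$

On $\operatorname{Pre}(\mathcal A)$, a control annihilating the right side can be chosen affine in $x_k$. ∎

The *maximal Sharpe ratio* $s_N$ is the least $s\ge0$ such that $|\mathbb E\,h^Tx_N|\le s\cdot\operatorname{sd}(h^Tx_N)$ for all admissible controls. Here sd is the standard deviation, and $s_N=\infty$ if no such $s$ exists.

**Proposition 3.1.** *If $g=0$ and $s_N<\infty$, then $\inf_uJ_N^0(u)=\theta y_N^2/(1+\theta s_N^2)$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$
|y_N|\le s_N\operatorname{sd}(S_N)+|\mathbb ES_N|\le(s_N^2+\theta^{-1})^{1/2}J_N^0(u)^{1/2}.
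$$

Conversely, the best multiple of a control with Sharpe ratio $s$ costs $\theta y_N^2/(1+\theta s^2)$. If $s_N=0$, take $u=0$. ∎

Let $\Pi_U$ be the orthogonal projection onto a subspace $U$. A pair $(U,V)$ is *$\delta$-separated* if

$$\Pi_U+\Pi_V\succeq\delta\,\Pi_{U+V}.$$

Nested pairs and pairs of coordinate subspaces are $1$-separated. Two lines at an angle $\varphi\in(0,\pi/2]$ are $(1-\cos\varphi)$-separated.

The *parallel sum* [21] of $P,Q\succeq0$ is defined by

$$z^T(P:Q)z=\min_{z_1+z_2=z}\{z_1^TPz_1+z_2^TQz_2\}.$$

**Lemma 3.2.** *Let $P,Q\succeq0$ have ranges $U,V$.*

*(i) The ranges of $P+Q$, $P:Q$ and $TPT^T$ are $U+V$, $U\cap V$ and $TU$.*

*(ii) If $P\succeq\lambda\Pi_U$ and $Q\succeq\lambda\Pi_V$ with $\lambda>0$, then $P:Q\succeq\frac\lambda2\Pi_{U\cap V}$.*

*(iii) If $T$ is invertible, then $\|T^{-1}\|^{-2}\Pi_{TU}\preceq T\Pi_UT^T\preceq\|T\|^2\Pi_{TU}$. Consequently $T$ maps a $\delta$-separated pair to a $\delta(\|T\|\|T^{-1}\|)^{-2}$-separated pair.*

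*Proof.* The kernels in (i) are $\ker P\cap\ker Q$, $\ker P+\ker Q$ and $\{z:T^Tz\in\ker P\}$. Take orthogonal complements. Part (ii) follows from

$$|\Pi_{U\cap V}(z_1+z_2)|^2\le2|\Pi_Uz_1|^2+2|\Pi_Vz_2|^2.$$

The positive eigenvalues of $T\Pi_UT^T$ are the squared singular values of $T|_U$, which gives the bounds in (iii). Apply these bounds to $T(\Pi_U+\Pi_V)T^T\succeq\delta\,T\Pi_{U+V}T^T$ for the last claim. ∎

## 4 Undecidability via Riccati Equations

We first build patterns whose Riccati recursions add and intersect subspaces, with distortions caused by the coefficients. We then remove the distortions. Finally we run a counter machine and connect it to the surplus.

### 4.1 Networks

A *network* is a finite directed graph with the following properties.

- Each edge, called a *wire*, carries a $3\times3$ zero pattern.
- Each node is a *join* or a *meet*, and has at most two outgoing wires.
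- A meet has exactly two incoming wires. Both carry the pattern of an invertible diagonal matrix, and their tails have no other outgoing wire.

A network defines a pattern of $(A,B,C,D)$. Each node $\nu$ has a state block $x^\nu\in\mathbb R^3$, and each meet also has a control block $u^\nu\in\mathbb R^3$. A wire $e$ into a join $\nu$ has the *load*

$$\chi_e=M_ex^\nu,$$

where $M_e^T$ has the pattern of $e$. The two wires $e,e'$ into a meet $\nu$ have the loads

$$\chi_e=M_ex^\nu+M'_eu^\nu,\qquad \chi_{e'}=M'_{e'}u^\nu,$$

where all three matrices are invertible and diagonal. If $e_1,e_2$ are the outgoing wires of a node $\mu$, its state equation is

$$x^\mu_{k+1}=\chi_{e_1}(k)+\chi_{e_2}(k)w_k .\tag{5}$$

A single outgoing wire is taken as $e_1$, and a missing wire contributes zero. Controls therefore occur only in the drift, so $D=0$. Distinct entries of the matrices $M_e,M'_e$ occupy distinct positions of $(A,B,C)$. Thus (5) describes exactly the systems having the resulting pattern.

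The *transfer matrix* of a wire is $T_e=M_e^T$, except that the second wire into a meet has $T_{e'}=M'_{e'}(M'_e)^{-1}M_e$. Every transfer matrix has the pattern of its wire.

**Lemma 4.1.** *If $P=\operatorname{diag}(P^\nu)\succeq0$, then $\mathcal R(P)$ is block diagonal. Put $P_e=T_eP^{\operatorname{tail}(e)}T_e^T$. The block of $\mathcal R(P)$ at a join is the sum of $P_e$ over its incoming wires. The block at a meet is $P_e:P_{e'}$.*

*Proof.* The expression minimized in (4) is $\sum_e\chi_e^TP^{\operatorname{tail}(e)}\chi_e$. Group its terms by the head of the wire. Different groups involve different variables. At a meet, substitute $u^\nu=-(M'_e)^{-1}M_ez_2$. The two loads become $T_e^T(x^\nu-z_2)$ and $-T_{e'}^Tz_2$, and minimizing over $z_2$ gives the parallel sum. ∎

### 4.2 Exact Computation with Arbitrary Coefficients

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Put $E_i=\mathbb R\mathbf e_i$ for $i\le3$, and $E_4=\mathbb R(1,1,1)$.

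A *lattice recursion* has finitely many variables $Z_i(t)$, each a subspace of $\mathbb R^3$, and simultaneous update rules $Z_i^+=\psi_i$. Each formula $\psi_i$ is built by binary $+$ and $\cap$ from the variables and the constants $E_1,\dots,E_4$. Each initial value $Z_i(0)$ is $0$ or $\mathbb R^3$. The recursion is *separated* if the two operands of every sum evaluated along its orbit are $\frac18$-separated.

**Theorem 4.1.** *From a lattice recursion one can compute a network, two of its nodes $\mathrm{In}$ and $\mathrm{Out}$, and integers $j_0\ge2$ and $\Lambda\ge j_0+2$, with the following properties. The node $\mathrm{Out}$ has no outgoing wire. Take any system having the pattern of the network. Let $x^TP_0x=\pi_0(\mathbf e_1^Tx^{\mathrm{In}})^2$ with $\pi_0>0$, and put $P_j=\mathcal R^j(P_0)$.*

*(i) There is an invertible diagonal matrix $G'$ such that*

$$\operatorname{range}P^{\mathrm{Out}}_{j_0+t\Lambda}=G'Z_1(t)\qquad\text{for all }t\ge0 .$$

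*(ii) Suppose the recursion is separated. From it and a rational $\kappa\ge1$ one can compute a rational $\delta\in(0,\kappa^{-4}]$ with this property. If $\pi_0\ge\kappa^{-4}$ and all nonzero coefficients have modulus in $[\kappa^{-1},\kappa]$, then every positive eigenvalue of $P_j$ is at least $\delta^{j+1}$, for all $j$.*

*Proof.* The proof is in the Appendix.

**Remark 4.1.** Two subspaces that arrive at a node along different wires have suffered unrelated distortions, so they cannot be compared directly. The proof sends both operands through the *same* wires at different times. It stores the first operand, and later undoes the common distortion, by means of the identity

$$
\begin{pmatrix}0&0&a\\ b&0&0\\ 0&c&0\end{pmatrix}^{3}=abc\,I .\tag{6}
$$

Three passages through a loop with this *cyclic* pattern fix every subspace, for all nonzero $a,b,c$.

### 4.3 Counter Machines and Hedging

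A *two-counter machine* $\mathcal M$ has finitely many working states $q$, an initial working state $q_0$, a halting state, and two integer counters that start at zero. Each working state specifies a counter $i(q)$, an increment in $\{-1,0,1\}$, and successors $q',q''$. In one step the machine moves to $q'$ if counter $i(q)$ is zero and to $q''$ otherwise, and then adds the increment to that counter. Whether such a machine halts is undecidable [20].

Let $t_*$ be the number of steps taken by $\mathcal M$, with $t_*=\infty$ if it never halts. Put $H=E_1+E_2$.

**Lemma 4.2.** *From $\mathcal M$ one can compute a separated lattice recursion such that $Z_1(t)\supseteq H$ for $t\le t_*+1$ and $Z_1(t)=0$ for $t\ge t_*+2$.*

*Proof.* We use the further constants

$$
0=E_1\cap E_2,\qquad H'=E_2+E_4=\{z:z_1=z_3\},\qquad E_5=(E_2+E_3)\cap(E_1+E_4)=\mathbb R(0,1,1).
$$

Represent an integer $c$ by the line $\ell_c=\mathbb R(1,c,0)\subset H$. Define

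$$
\begin{aligned}
\operatorname{inc}(U)&=\big(((U+E_5)\cap H')+E_3\big)\cap H,\\
\operatorname{dec}(U)&=\big(((U+E_3)\cap H')+E_5\big)\cap H,\\
\operatorname{zero}(U)&=(U\cap E_1)+\operatorname{inc}(U\cap E_1),\\
\operatorname{nonzero}(U)&=\big((U+E_1)\cap E_2\big)+\big((U+E_1)\cap\operatorname{inc}(E_1)\big).
\end{aligned}
$$

All four formulas send $0$ to $0$. The first sends $\ell_c$ through $\mathbb R(1,c+1,1)$ to $\ell_{c+1}$. The second sends $\ell_c$ through $\mathbb R(1,c,1)$ to $\ell_{c-1}$. The pair $(\operatorname{zero}(\ell_c),\operatorname{nonzero}(\ell_c))$ equals $(H,0)$ if $c=0$, and $(0,H)$ otherwise.

Take variables $Z_1,Z_2,U_1,U_2$, and a variable $F_q$ for each working state. Initially $Z_1=Z_2=\mathbb R^3$ and the others are $0$. Let $\operatorname{op}_{q,i}$ be inc, dec or the identity, according to the action of state $q$ on counter $i$. Set

$$
\begin{aligned}
Z_1^+&=Z_2+\sum_qF_q,\qquad Z_2^+=0,\\
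U_i^+&=(Z_2\cap E_1)+\sum_q\big(F_q\cap\operatorname{op}_{q,i}(U_i)\big),\\
F_p^+&=\sum_{q:\,q'=p}\big(F_q\cap\operatorname{zero}(U_{i(q)})\big)+\sum_{q:\,q''=p}\big(F_q\cap\operatorname{nonzero}(U_{i(q)})\big),
\end{aligned}
$$

and add the term $Z_2\cap H$ to the rule for $F_{q_0}$.

Suppose that after $t-1$ steps the machine is in a working state $q$ with counters $c_1,c_2$. Induction on $t\ge1$ gives $F_q(t)=H$, $F_p(t)=0$ for $p\ne q$, and $U_i(t)=\ell_{c_i}$. All the $F_q$ vanish from time $t_*+1$ on. This proves the assertion about $Z_1$.

It remains to check separation. Each outer sum in the update rules has at most one nonzero term. Every other sum has nested operands or involves one of the following pairs of lines:

- two distinct lines among $E_1,\dots,E_4$;
- $\mathbb R(1,c,z)$ with $z\in\{0,1\}$, together with $E_3$ or $E_5$;
- $\ell_c$ and $E_1$ with $c\ne0$;
- $\ell_1$ and $E_2$.

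The squared cosine of the angle is at most $\frac12$, except possibly for $\mathbb R(1,c,1)$ and $E_5$. There it equals $(c+1)^2/(2c^2+4)$, which is at most $\frac34$ because $(c-2)^2\ge0$. Finally, $1-\sqrt3/2>\frac18$. ∎

We now state the main result.

**Theorem 4.2.** *From a two-counter machine $\mathcal M$ one can compute positive integers $N_0,\Lambda$ and a pattern, with $D=0$ and one marked entry of $A$, such that the following hold.*

*(i) If $\mathcal M$ halts after $t_*$ steps, then for every system having the pattern, the hedging horizons are exactly the integers $N\ge N_0+t_*\Lambda$.*

*(ii) If $\mathcal M$ does not halt, then no system having the pattern is hedgeable.*

*(iii) From $\mathcal M$ and rationals $\kappa\ge1$ and $\varepsilon\in(0,1)$ one can compute a rational $\eta>0$ with this property. Suppose that $\mathcal M$ does not halt, that the marked entry has modulus at most $\eta$, and that all other nonzero entries have modulus in $[\kappa^{-1},\kappa]$. Then $s_N^2\le\varepsilon$ for all $N$.*

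*Proof.* Apply Theorem 4.1 to the recursion of Lemma 4.2, and write $z_k$ for the state of the network. Since Out has no outgoing wire, its equation is $x^{\mathrm{Out}}_{k+1}=0$. Introduce a scalar control $u^0$, replace that equation by the first line below, and add scalar states $p^1,\dots,p^\Lambda,o$:

$$
\begin{cases}
x^{\mathrm{Out}}_{k+1}=b_0u^0_k\,\mathbf e_1,\\
p^1_{k+1}=a_1p^\Lambda_k+b_1u^0_k,\qquad p^i_{k+1}=a_ip^{i-1}_k\quad(2\le i\le\Lambda),\\
o_{k+1}=\alpha p_k^{j_0+1}+\beta\,\mathbf e_1^Tx_k^{\mathrm{In}}\,w_k .
\end{cases}\tag{7}
$$

Let $h^Tx=h_0o$. All the new coefficients are nonzero, and $a_2$ is the marked entry. This defines the pattern.

Fix a system having it and a maturity $N$. Put $j_t=j_0+t\Lambda$ and $k_t=N-2-j_t$. Sums over $t$ run over those $t\ge0$ with $k_t\ge0$. By (7),

$$
h^Tx_N=\sum_t\gamma_tu^0_{k_t}+h_0\beta\,\mathbf e_1^Tx^{\mathrm{In}}_{N-1}w_{N-1},\tag{8}
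$$

where

$$\gamma_t=h_0\alpha b_1\,(a_2\cdots a_{j_0+1})\,(a_1\cdots a_\Lambda)^t\ne0 .$$

Take $\pi_0=(h_0\beta)^2$ in Theorem 4.1. Each $P_j$ is block diagonal, and the Out block of $z_{k+1}$ involves only $u^0_k$. Lemma 3.1(i), applied to the network, therefore gives

$$
\mathbb E[z_{k+1}^TP_jz_{k+1}|\mathcal F_k]\ge z_k^TP_{j+1}z_k+b_0^2(P_j^{\mathrm{Out}})_{11}(u_k^0)^2,\qquad j=N-2-k .
$$

Equality holds for a linear feedback in the network controls. Take expectations and sum over $0\le k\le N-2$. The two terms of (8) are uncorrelated, and the second has mean zero and variance $\mathbb E[z_{N-1}^TP_0z_{N-1}]$. With $\omega_t=b_0^2(P^{\mathrm{Out}}_{j_t})_{11}$, we obtain

$$
\mathbb E\,h^Tx_N=\sum_t\gamma_t\,\mathbb Eu^0_{k_t},\qquad
\operatorname{Var}(h^Tx_N)\ge\sum_t\omega_t\,\mathbb E(u^0_{k_t})^2 .\tag{9}
$$

Equality is attainable in (9) whenever $u^0$ is deterministic and vanishes outside the times $k_t$.

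If all the $\omega_t$ in (9) are positive, the Cauchy–Schwarz inequality and its equality case give

$$s_N^2=\sum_t\frac{\gamma_t^2}{\omega_t}<\infty ,\tag{10}$$

so $N$ is not a hedging horizon. If one of them vanishes, take $u^0_{k_t}=1/\gamma_t$ for that $t$ and $u^0_k=0$ at all other times. With the above feedback, $h^Tx_N$ has mean one and variance zero, so $N$ is a hedging horizon.

By Theorem 4.1(i) and Lemma 4.2, the range of $P^{\mathrm{Out}}_{j_t}$ contains $\mathbf e_1$ for $t\le t_*+1$, and is zero for $t\ge t_*+2$. Thus $\omega_t=0$ exactly when $t\ge t_*+2$. This proves (i) and (ii), with $N_0=j_0+2\Lambda+2$.

Under the assumptions of (iii), Theorem 4.1(ii) and $j_0+2\le\Lambda$ give

$$
\omega_t\ge\kappa^{-2}\delta^{j_t+1}\ge\delta^{\Lambda(t+1)},\qquad |\gamma_t|\le(\kappa^\Lambda\eta)^{t+1}.
$$

Choose $\eta$ with $\eta^2\kappa^{2\Lambda}\delta^{-\Lambda}\le\varepsilon/2$. Then (10) is at most $\sum_{t\ge0}(\varepsilon/2)^{t+1}\le\varepsilon$. ∎

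**Corollary 4.1.** *The following are undecidable, even with $D=0$:*

*(a) hedgeability of systems with entries in $\{0,1\}$;*

*(b) structural hedgeability;*

*(c) strong structural hedgeability.*

*Moreover, no computable function of $(n,m)$ bounds the least hedging horizon of the hedgeable systems in (a).*

*Proof.* For the patterns of Theorem 4.2, each of the three properties is equivalent to halting. By Lemma 3.1(ii), each single horizon can be tested by linear algebra. A computable bound would therefore decide (a). ∎

### 4.4 Decidable Variants

The problem becomes decidable if we remove the noise, prescribe the whole terminal state, or let the coefficients vary generically in time. The first statement below is classical and is included for comparison.

**Theorem 4.3.** *(i) If $C=D=0$, the system is hedgeable if and only if $h^TA^kB\ne0$ for some $k<n$.*

*(ii) For arbitrary constant $A,B,C,D$, if a deterministic vector $\zeta$ can be reached as $x_N=\zeta$ a.s. for some $N$, then it can be reached with $N=2n$.*

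*(iii) Let the deterministic coefficients $(A_k,B_k,C_k,D_k)$ depend on time and keep a fixed pattern. Suppose that all their nonzero entries, together with those of $h$, are algebraically independent over $\mathbb Q$. Then the set of hedging horizons depends only on the pattern. Whether it is empty is decidable, and if it is nonempty its least element is at most $2^{2^{n+1}}$.*

*Proof.* The proof is in the Appendix.

**Remark 4.2.** Draw the nonzero coefficients independently from continuous distributions, and reveal them to the controller at time zero. If they are drawn separately for each period, almost sure hedgeability is decidable from the pattern. If they are drawn once and kept, it is undecidable.

## 5 An Example

### 5.1 Example Setting

System (7) describes an investment project. One unit of $u^0$, invested at time $k_t$, pays the sure amount $\gamma_t$ at maturity. It also creates a risk exposure, which the other controls move between accounts. The least variance that this exposure must cause is $\omega_t$. Formula (10) adds up the squared Sharpe ratios of these opportunities.

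The next theorem gives the consequence for the mean-variance frontier. The liability may be random and may have any correlation $\rho$ with the assets.

**Theorem 5.1.** *From a machine $\mathcal M$ and a rational $\varepsilon\in(0,1)$ one can compute a pattern and a nonempty open interval with rational endpoints for each of its nonzero entries. Every asset system in this box is mean-square stable under $u=0$ and satisfies the following.*

*(i) If $\mathcal M$ halts, then for all large $N$ every value of $\mathbb ES_N$ is attainable with $\operatorname{Var}(S_N)=\operatorname{Var}(y_N)$. If also $g=0$, then $\inf_{r>0}\inf_uJ_N^r(u)=0$ for these $N$.*

*(ii) If $\mathcal M$ does not halt, then for all $N$ and all admissible controls,*

$$\mathbb ES_N\le-\mathbb Ey_N+\sqrt\varepsilon\,\big(\operatorname{sd}(S_N)+\operatorname{sd}(y_N)\big).$$

*If also $g=0$, then $J_N^r(u)\ge\theta y_N^2/(1+\theta\varepsilon)$ for all $r\ge0$.*

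*In particular, let $\theta=1$ and $y_k\equiv1$. No algorithm computes*

$$V=\inf_{N\ge1}\ \inf_{r>0}\ \inf_uJ_N^r(u)\in[0,1]$$

*within a fixed error smaller than $\frac12$, even for mean-square stable systems with rational coefficients.*

*Proof.* Use Theorem 4.2 with $\kappa=4n$. Let the unmarked entries range over $(\frac1{4n},\frac1{2n})$, and the marked entry over $(0,\min\{\eta,\frac1{2n}\})$. Then $\|A\|^2+\|C\|^2\le\frac12$, which gives stability.

In case (i), every constant is attainable as $h^Tx_N$ for large $N$. For $g=0$, attain $y_N$ and let $r\downarrow0$.

In case (ii), $s_N^2\le\varepsilon$. The first inequality follows from $\operatorname{sd}(h^Tx_N)\le\operatorname{sd}(S_N)+\operatorname{sd}(y_N)$. The second follows from Proposition 3.1 and $J_N^r\ge J_N^0$.

Thus $V=0$ if $\mathcal M$ halts, and $V\ge1/(1+\varepsilon)$ otherwise. Given an error bound smaller than $\frac12$, choose $\varepsilon$ so that $1/(1+\varepsilon)$ exceeds twice that bound. Approximating $V$ at the centre of the box would then decide halting. ∎

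The error $\frac12$ is achieved by always answering $\frac12$, so the last statement is sharp.

### 5.2 Numerical Results

We illustrate the two mechanisms on small data. First, replace the network by a single risk account:

$$
p_{k+1}=0.5p_k+u_k,\qquad z_{k+1}=u_k+0.6z_kw_k,\qquad o_{k+1}=p_k+z_kw_k,\qquad h^Tx=o .
$$

The calculation leading to (10) gives $s_N^2=\sum_{j=0}^{N-2}(25/36)^j$. With $\theta=1$ and $y_k\equiv1$, Proposition 3.1 gives the following values.

| $N$ | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|
| $s_N^2$ | 1 | 1.6944 | 2.1767 | 36/11 |
| $\inf_uJ_N^0$ | 0.5 | 0.3711 | 0.3148 | 11/47 |

Second, consider the cancellation in Remark 4.1. Suppose a loop applies $\Gamma(z_1,z_2,z_3)=(2z_3,-3z_1,5z_2)$, and the sum $\ell_2+E_3$ is required. Sending both operands through the loop gives

$$\operatorname{span}\{(0,-3,10),(2,0,0)\}.$$

A second passage gives $\operatorname{span}\{(20,0,-15),(0,-6,0)\}$. A third gives

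$$\operatorname{span}\{(-30,-60,0),(0,0,-30)\}=\ell_2+E_3 .$$

## 6 Conclusion

For constant coefficients and a scalar terminal surplus, exact hedging at some maturity cannot be decided, either from the coefficients or from their zero pattern. Stability does not restore decidability, and the long-horizon cost with vanishing control penalty cannot be approximated. Generic time variation, or a fully prescribed terminal state, leads to a finite test.

The dimension of our systems grows with the machine, and their zero entries must be exactly zero. The negative results do not cover a fixed positive control penalty, running state costs or continuous time. It would be useful to find the exact complexity of the time-varying problem, and classes of patterns for which the constant-coefficient problem is decidable.

## Appendix

### Proof of Theorem 4.1

**Step 1: Schemes.** A *scheme* is a finite list of registers $X$, each holding a subspace of $\mathbb R^3$, with simultaneous update rules $X^+=\varphi_X$. The formula $\varphi_X$ is built by binary $+$ and $\cap$ from *leaves* $\mathsf T(Y)$, where $Y$ is a register and $\mathsf T$ is a $3\times3$ pattern. Long sums are bracketed in any way, and an empty sum is $0$.

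An *instance* of the scheme gives each occurrence of a leaf its own matrix $T$ with the indicated pattern. That occurrence has the value $TY$. The matrices need not be related to each other, but they do not change in time.

We turn a scheme into a network with layers $0,\dots,L-1$, in which each wire leads to the next layer modulo $L$.

1. Layer $0$ has one join for each register.
2. From each register that is used, grow a tree of one-input joins, with at most two children per node. Give it one terminal node for each occurrence of the register in a leaf. All terminal nodes lie in the same layer.
3. From each terminal node, lead a wire with the pattern of its leaf to a new one-input join.
4. On these new nodes, build the formula trees, using joins for $+$ and meets for $\cap$. An empty sum is a join without inputs. Insert one-input joins so that wires connect consecutive layers and all roots lie in layer $L-1$. Wire each root to its register.

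All wires other than those in item 3 have the invertible diagonal pattern. Each node of a formula tree has one outgoing wire, so this is a network.

Fix any system having its pattern. An occurrence of a leaf determines a path of $L$ wires between two register nodes. Assign to it the composition of the transfer matrices along this path. Multiplication by invertible diagonal matrices preserves patterns, so this defines an instance.

Let $P_0$ be block diagonal and supported on layer $0$. By Lemma 4.1, $P_j$ is block diagonal and supported on layer $j\bmod L$. Write $X(t)$ for the range of the block of $P_{tL}$ at register $X$.

For a node $\nu$ of a formula tree, let $G_\nu$ be the composition of the transfer matrices from $\nu$ to its register. It is invertible and diagonal. Invertible maps commute with sums and intersections. Hence Lemmas 3.2(i) and 4.1, applied inductively up the tree, show that $G_\nu$ maps the range at $\nu$, when its layer is reached, onto the value of its subformula. In particular, the subspaces $X(t)$ obey the rules of the instance.

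It now suffices to find a scheme that runs the given lattice recursion in *every* instance.

**Step 2: A sequential program.** Give each binary operation in the formulas $\psi_i$ its own *cell*, whose type is that operation. Give each variable $Z_i$ a cell of type $+$. We may assume that each $\psi_i$ contains an operation, by replacing it with $\psi_i+\psi_i$.

One update of the recursion is then a fixed list of instructions

$$c:=a\circ b .$$

Here $\circ$ is the type of the cell $c$, and $a,b$ are constants or cells different from $c$. The list first evaluates all subformulas. It then copies each result $a$ into its variable by $Z_i:=a+a$.

Replace each instruction by four *beats*, each with a source and a target:

$$
\text{load }a\to c,\qquad\text{merge }b\to c,\qquad\text{load }c\to c,\qquad\text{load }c\to c .\tag{11}
$$

Number the beats $i=0,1,\dots$. Each will take three steps of the scheme. Let $\tau\ge12$ be three times their number, and define subsets of $\mathbb Z/\tau$ by

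$$
\begin{aligned}
\mathrm{Read}(a)&=\{3i:\text{ beat }i\text{ has source }a\},\\
\mathrm{Write}(c)&=\{3i+1:\text{ beat }i\text{ has target }c\},\\
\mathrm{Clear}(c)&=\{3i+1:\text{ beat }i\text{ is a load with target }c\}.
\end{aligned}
$$

A bar denotes the complement in $\mathbb Z/\tau$.

**Step 3: The scheme.** Let $\mathsf{dg}$ be the invertible diagonal pattern and $\mathsf{cy}$ the cyclic pattern in (6). For $i\le3$, let $\mathsf p_i$ have its only nonzero entry at $(i,1)$. Let $\mathsf p_4$ have three nonzero entries in its first column and no others.

The registers are In, Out, One, clocks $K_0,\dots,K_{\tau-1}$, a shared register $Y$, and a register $X_c$ for each cell. Use the abbreviations

$$
\mathrm{start}=\mathsf p_1(\mathrm{In})+\mathsf p_2(\mathrm{In})+\mathsf p_3(\mathrm{In}),\qquad
[\mathcal S]=\sum_{j\in\mathcal S}\mathsf{dg}(K_j).
$$

The rules are

$$
\begin{aligned}
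&\mathrm{In}^+=0,\qquad \mathrm{One}^+=\mathsf{dg}(\mathrm{One})+\mathrm{start},\qquad \mathrm{Out}^+=\mathsf{dg}(X_{Z_1}),\\
&K_0^+=\mathsf{dg}(K_{\tau-1})+\mathrm{start},\qquad K_j^+=\mathsf{dg}(K_{j-1})\quad(1\le j<\tau),\\
&Y^+=\sum_c\big(\mathsf{dg}(X_c)\cap[\mathrm{Read}(c)]\big)+\sum_{i=1}^4\big(\mathsf p_i(\mathrm{One})\cap[\mathrm{Read}(E_i)]\big),
\end{aligned}
$$

together with

$$
X_c^+=
\begin{cases}
\big(\mathsf{cy}(X_c)\cap[\overline{\mathrm{Clear}(c)}]\big)+\big(\mathsf{dg}(Y)\cap[\mathrm{Write}(c)]\big),&c\text{ of type }+,\\[1mm]
\big(\mathsf{cy}(X_c)+[\mathrm{Clear}(c)]\big)\cap\big(\mathsf{dg}(Y)+[\overline{\mathrm{Write}(c)}]\big),&c\text{ of type }\cap .
\end{cases}\tag{12}
$$

For each variable with $Z_i(0)=\mathbb R^3$, add the term $\mathrm{start}$ to the rule for $X_{Z_i}$. The register Out occurs in no leaf, so its node has no outgoing wire.

**Step 4: Correctness in every instance.** At time $0$, $\mathrm{In}=E_1$ and all other registers are $0$. So start equals $\mathbb R^3$ at time $0$, and equals $0$ afterwards. At time $1$, the registers One and $K_0$ equal $\mathbb R^3$, each $X_{Z_i}$ equals $Z_i(0)$, and all others are $0$.

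From then on One equals $\mathbb R^3$. At time $1+j$, the formula $[\mathcal S]$ equals $\mathbb R^3$ if $j\bmod\tau\in\mathcal S$, and equals $0$ otherwise.

For a cell $c$, let $G_c^{\rm out}$ be the matrix of the leaf $\mathsf{dg}(X_c)$ in the rule for $Y$. Let $\Delta_c$ and $G_c^{\rm in}$ be the matrices of $\mathsf{cy}(X_c)$ and $\mathsf{dg}(Y)$ in (12). Put

$$\Gamma_c=G_c^{\rm out}\Delta_cG_c^{\rm in}.$$

Both $\Delta_c$ and $\Gamma_c$ have the cyclic pattern. By (6), their cubes fix every subspace.

At the beginning of a beat, define $\operatorname{val}(c)=G_c^{\rm out}X_c$. Define $\operatorname{val}(E_i)$ as the value of the leaf $\mathsf p_i(\mathrm{One})$. Let $G$ be the diagonal matrix whose diagonal is the first column of the matrix of $\mathsf p_4(\mathrm{One})$. Then $G$ is invertible, and $\operatorname{val}(E_i)=GE_i$ for all four constants.

Consider a beat with source $a$ and target $c$. Every other cell is multiplied three times by its cyclic matrix, so its value is unchanged. For the target, let $X$ be the initial content of $X_c$.

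- After the first step, $X_c=\Delta_cX$ and $Y=\operatorname{val}(a)$.
- After the second step, $X_c=G_c^{\rm in}\operatorname{val}(a)$ for a load, and $X_c=\Delta_c^2X\circ G_c^{\rm in}\operatorname{val}(a)$ for a merge.
- The third step applies $\Delta_c$.

Thus a load replaces $\operatorname{val}(c)$ by $\Gamma_c\operatorname{val}(a)$. A merge replaces it by $\operatorname{val}(c)\circ\Gamma_c\operatorname{val}(a)$.

Put $W=\operatorname{val}(a)\circ\operatorname{val}(b)$. The four beats (11) give $c$ the successive values

$$\Gamma_c\operatorname{val}(a),\qquad \Gamma_cW,\qquad \Gamma_c^2W,\qquad \Gamma_c^3W=W .$$

Each instruction is therefore executed exactly. By induction, after each instruction the value of each cell is the image under $G$ of its value in the program.

At time $1+t\tau$ we thus have $G^{\rm out}_{Z_1}X_{Z_1}=GZ_1(t)$. Hence $\mathrm{Out}(2+t\tau)=G'Z_1(t)$ for a fixed invertible diagonal $G'$. This proves (i), with $j_0=2L$ and $\Lambda=\tau L$.

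**Step 5: The eigenvalue bound.** Under the assumptions of (ii), the nonzero entries of transfer matrices have modulus in $[\kappa^{-3},\kappa^3]$. Those of leaf matrices and of the $G_\nu$ have modulus in $[\kappa^{-3L},\kappa^{3L}]$.

We first check the sums in the scheme. The operands inside start are coordinate subspaces. Every other sum has an operand equal to $0$ or $\mathbb R^3$, with one exception: the main sum in the first line of (12), during the second step of a merge.

Consider that step for the instruction $c:=a+b$. The preceding load left $X=\Delta_cG_c^{\rm in}\operatorname{val}(a)$. So the two operands are

$$\Delta_c^2X=G_c^{\rm in}\operatorname{val}(a)\qquad\text{and}\qquad G_c^{\rm in}\operatorname{val}(b).$$

At the corresponding join $\nu$, the ranges of the two summands are therefore the images of the program values of $a,b$ under $G_\nu^{-1}G_c^{\rm in}G$. These values form a $\frac18$-separated pair, and this diagonal matrix has condition number at most $\kappa^{18L}$. By Lemma 3.2(iii), the ranges added at every binary join are $\frac18\kappa^{-36L}$-separated.

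Let $\lambda_j$ be the least positive eigenvalue of $P_j$. We claim that each wire $e$ satisfies

$$T_eP_j^{\operatorname{tail}(e)}T_e^T\succeq\kappa^{-6}\lambda_j\Pi,$$

where $\Pi$ projects onto the range of the left side. For diagonal and cyclic wires this follows from Lemma 3.2(iii). Any other wire has $T_e=d\,\mathbf e_1^T$ with $|d|\ge\kappa^{-1}$, and the range at its tail is $0$, $E_1$ or $\mathbb R^3$. The left side is then $(P_j^{\operatorname{tail}(e)})_{11}dd^T$, and the scalar factor is either zero or at least $\lambda_j$. This proves the claim.

Use separation at joins and Lemma 3.2(ii) at meets. We get

$$\lambda_{j+1}\ge\delta\lambda_j,\qquad \delta=\tfrac18\kappa^{-36L-6}.$$

Since $\lambda_0=\pi_0\ge\delta$, part (ii) follows. ∎

### Proof of Theorem 4.3

(i) Here $h^Tx_N=\sum_{k<N}h^TA^{N-1-k}Bu_k$. Apply the Cayley–Hamilton theorem.

(ii) The subspaces $\mathcal Z_j=\operatorname{Pre}^j(\{0\})$ increase, and they remain constant once two consecutive ones agree. So they equal a fixed subspace $\mathcal Z$ for $j\ge n$.

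Put $\mathcal A_j=\operatorname{Pre}^j(\{\zeta\})$. This set is empty or a coset of $\mathcal Z_j$. By Lemma 3.1(ii), $\zeta$ can be reached at time $j$ exactly when $0\in\mathcal A_j$. This property passes from $j$ to $j+1$, by taking $u=0$ in the definition of Pre.

The map Pre sends a coset of $\mathcal Z$ to another coset or to the empty set. It thus defines a linear map $\Psi$ from a subspace of $\mathbb R^n/\mathcal Z$ into $\mathbb R^n/\mathcal Z$. If $\zeta$ can be reached, there is a least $i\ge0$ with $\Psi^i\mathcal A_n=0$, all these iterates being defined.

The vectors $\mathcal A_n,\dots,\Psi^{i-1}\mathcal A_n$ are linearly independent. Indeed, a suitable power of $\Psi$ would reduce any nontrivial relation among them to $\Psi^{i-1}\mathcal A_n=0$. Hence $i\le n$ and $0\in\mathcal A_{2n}$.

(iii) Fix $N$. Add a coordinate $y_{k+1}=f_ky_k$ with $y_0=1$, and impose the terminal condition $h^Tx_N=h_{n+1}y_N$. Choose $h_{n+1},f_0,\dots,f_{N-1}$ so that all the nonzero coefficients remain algebraically independent. By scaling the control, this condition can be met exactly when $N$ is a hedging horizon. Write

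$$\Theta_k=\begin{pmatrix}\hat A_k&\hat B_k\\ \hat C_k&\hat D_k\end{pmatrix}$$

for the coefficients of the enlarged system. Its pattern does not depend on $k$.

By Lemma 3.1(ii), the states at time $N-j$ from which the terminal condition can be met form a subspace $\ker\Phi_j\subset\mathbb R^{n+1}$. Here $\Phi_0=(h^T,-h_{n+1})$. Split

$$\operatorname{diag}(\Phi_j,\Phi_j)\,\Theta_{N-j-1}=(\Xi_x\ \ \Xi_u)$$

into state and control columns. Then we may take $\Phi_{j+1}=Q\,\Xi_x$, where the kernel of $Q$ is the column space of $\Xi_u$. In particular, $\Phi_j$ can be chosen over the field generated by $\Phi_0$ and the coefficients of the last $j$ periods. The nonzero entries of $\Theta=\Theta_{N-j-1}$ are algebraically independent over that field.

Let $\mathfrak M_j$ be the column matroid of $\Phi_j$, that is, the list of its linearly independent sets of columns. By the Cauchy–Binet formula, the minor of $(\Xi_x\ \Xi_u)$ on rows $\mathcal K$ and columns $\mathcal J$ is

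$$\sum_{\mathcal I}\det\big(\operatorname{diag}(\Phi_j,\Phi_j)_{\mathcal K,\mathcal I}\big)\,\det\big(\Theta_{\mathcal I,\mathcal J}\big).$$

Different matchings in these determinants give different monomials in the entries of $\Theta$, so no cancellation occurs. Hence $\mathcal J$ is independent exactly when it can be matched, through nonzero entries of $\Theta$, to an independent set of $\mathfrak M_j\oplus\mathfrak M_j$. This is the Rado–Perfect induced matroid [23].

Multiplication by $Q$ contracts the control columns. Explicitly, a set of state columns is independent in $\mathfrak M_{j+1}$ exactly when adjoining it to the control columns raises their rank by its size.

So $\mathfrak M_{j+1}$ is computable from $\mathfrak M_j$ and the pattern, by a rule that does not depend on $j$ or $N$. The pattern also determines $\mathfrak M_0$. The integer $N$ is a hedging horizon exactly when the last column of $\Phi_N$ vanishes, and this can be read from $\mathfrak M_N$.

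There are at most $2^{2^{n+1}}$ matroids on $n+1$ elements. Iterating the rule until a matroid repeats decides the question and gives the stated bound. ∎
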